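\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[a4paper, left=1.1in, right=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Dimension-Free Convergence Rates for Metropolis-Hastings Independence Samplers in Bayesian Regression with Proportional Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Metropolis-Hastings independence sampler whose exact convergence rate stays bounded away from one when the dimension $d$ is proportional to the sample size and the Gaussian prior is isotropic with a fixed scale. The result covers logistic, probit and fixed-scale quantile regression with a normalized Gaussian design, and extends to well-scaled, sign-symmetric designs satisfying a log-Sobolev inequality. Outside a set of designs of exponentially small probability, it holds for all responses and all initializations, in total variation and in weaker Wasserstein distances. The previous bound of this kind required a prior covariance of bounded trace. In our regime, every Gaussian proposal for logistic regression has a rate exponentially close to one.

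The proposal is the image of a Gaussian under a deterministic flow driven by expectation propagation. We show that its density is within a constant factor of the posterior density at every point. A version with $O(d\log d)$ steps, each solving the expectation propagation equations once, also has a dimension-free rate and yields exact posterior draws from a bounded expected number of proposals.
\end{abstract}

\section{Introduction}

The Metropolis-Hastings independence (MHI) sampler is one of the few general state space Markov chains used in statistics whose convergence rate is known exactly. For a target density $\pi$ and a proposal density $q$, the rate is $1-\inf q/\pi$. The upper bound is classical \citep{Mengersen1996, Tierney1994}. Wang \citep{Wang2022} proved that it is exact in total variation, and Brown and Jones \citep{BrownJones} proved the same in weaker Wasserstein distances. The remaining problem is to find a proposal that can be sampled and evaluated and for which $\inf q/\pi$ does not vanish as the model grows.

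The available evidence is discouraging. The effort needed by importance sampling and by MHI is typically exponential in the relative entropy between target and proposal \citep{Agapiou2017, Brown2026, Chatterjee2018}. For concentrating regression posteriors with $d$ parameters and $n$ observations, Laplace proposals in general deteriorate once $d$ exceeds $\sqrt n$ \citep{Brown2026, Pitt2026}. Polynomial transport maps are accurate in total variation when $d^{L+1}/n^L\to0$ for some fixed $L$ \citep{Katsevich2026}, which excludes $d$ proportional to $n$. Trained normalizing flows are also used as MHI proposals \citep{Albergo2019, Gabrie2022}, but their performance has been found to degrade with the dimension \citep{Grenioux2023}.

Brown and Jones \citep{BrownJones} obtained a positive result for binary response regression with $d/n\to\gamma\in(0,\infty)$. They take features $X_i\sim \mathrm N_d(0,\sigma^2n^{-1}I_d)$, a prior $\beta\sim\mathrm N_d(0,\alpha^{-1}\Sigma)$, and a Gaussian proposal centered at the posterior mode. Their bound on the rate is $1-e^{-a_0}$ with $a_0$ proportional to $\tr(\Sigma)/\alpha$, and they assume that the trace stays bounded. The prior variance of $X_i^T\beta$ is then of order $1/n$, so the success probabilities tend to $1/2$. In the usual proportional regime \citep{Sur2019}, the linear predictors have order one, which requires a trace of order $d$.

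We remove the trace from the bound. For priors with $\norm{\Sigma}\le1$ and $\tr(\Sigma)$ of order $d$, including $\Sigma=I_d$, and with $\alpha$ bounded below, we construct a proposal whose exact rate is at most $1-e^{-a_1/\alpha}$. The constant $a_1$ does not depend on $n$ or $d$. The bound holds outside an exponentially unlikely set of designs, simultaneously for every response vector. It requires no second derivative of the likelihood and so also covers quantile regression with a fixed scale. A non-Gaussian proposal is necessary: for logistic regression with fixed $\alpha$, every Gaussian proposal has $\inf q/\pi$ exponentially small.

Our proposal approximates the heat flow transport map \citep{KimMilman2012}, also known as the probability flow \citep{Song2021}. The velocity of that flow is given by an intractable Gaussian integral. We replace the integral by its expectation propagation (EP) approximation \citep{Minka2001}, which is the adaptive Thouless-Anderson-Palmer (TAP) approximation of \citep{Opper2001}. It is well known that the log importance weight of a flow is the time integral of its error in the continuity equation \citep{Vaikuntanathan2008}. The main step here is to compute this error exactly and to bound it by a constant at every point of the state space, although the log-likelihood itself has order $n$.

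TAP approximations have been used before to drive diffusion samplers for spin glasses. The guarantees are in normalized Wasserstein distance \citep{ElAlaoui2022} or in total variation \citep{Davies2026, Huang2024}, and they come from controlling the error along typical trajectories. The rate of MHI is instead determined by the worst point, however unlikely it is, and that point depends on the design. For probit regression, the data augmentation Gibbs sampler mixes quickly in the proportional regime \citep{Ascolani2025}, with a bound that grows with the initial relative entropy. Our iteration count is uniform in the initialization, but our iterations are much more expensive, and we do not claim a smaller total running time.

Section~\ref{sec:prelim} recalls the exact rate and states our assumptions. Section~\ref{sec:flow} constructs the proposal and bounds its rate for a fixed design. Section~\ref{sec:complexity} treats random designs, gives the applications, and proves the lower bound for Gaussian proposals. Section~\ref{sec:final} discusses limitations. The longer proofs are in the appendices.

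\section{MHI samplers and regression posteriors}\label{sec:prelim}

Let $\Pi$ and $Q$ have positive continuous densities $\pi$ and $q$ on $\R^d$. From a state $z$, the MHI sampler draws $z'\sim Q$ and moves there with probability $\min\{1,\pi(z')q(z)/(\pi(z)q(z'))\}$. Write $P$ for its kernel and set $\e^*=\inf_z q(z)/\pi(z)$. For a lower semicontinuous metric $\rho$, the Wasserstein distance $\W_\rho$ between two distributions is the infimum of $\E\rho(z,z')$ over their couplings. If $\rho\le1$, then by \citep[Theorem 1]{BrownJones}, for every $k\ge1$,
\begin{equation}\label{eq:exact}
(1-\e^*)^k\inf_z\int\rho(\cdot,z)\,d\Pi
\le\sup_z\W_\rho(P^k(z,\cdot),\Pi)
\le(1-\e^*)^k\sup_z\int\rho(\cdot,z)\,d\Pi .
\end{equation}
For total variation both integrals equal one, as in \citep{Wang2022}. We call $1-\e^*$ the \emph{exact convergence rate}.

Let $\varphi$ be the $\mathrm N_d(0,I_d)$ density. A linear change of variables leaves $\e^*$ unchanged, so we standardize the prior and consider
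\[
\pi(z)=Z^{-1}\varphi(z)\exp\Big(-\sum_{i=1}^n\ell_i(A_i^Tz)\Big),
\]
where $A\in\R^{n\times d}$ has rows $A_i^T$. Put $K=AA^T$. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $D_x$ for the diagonal matrix with diagonal $x$. Fix $\kappa\ge1$ and $r\in(0,\kappa]$.
\begin{enumerate}
\item[(A1)] Each $\ell_i:\R\to\R$ is convex, and its right derivative satisfies $|\ell_i'(0)|\le r$ and $|\ell_i'(x)-\ell_i'(y)|\le r(1+|x-y|)$ for all $x,y$.
\item[(A2)] $\norm{A}^2\le\kappa$, and $\norm{A_i}^2\ge1/\kappa$ for every $i$.
\end{enumerate}
Condition (A1) allows kinks and quadratic growth. Taking the trace of $K$ in (A2) gives $n\le\kappa^2d$. Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change between occurrences.

\section{MHI samplers with flow proposals}\label{sec:flow}

We assume (A1) and (A2) in this section. For $h\in\R^n$ and $t\in(0,1]$, the function
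\begin{equation}\label{eq:true}
\log\int\exp\Big(-\sum_i\ell_i(h_i+\sqrt t\,A_i^T\xi)\Big)\varphi(\xi)\,d\xi
\end{equation}
determines an exact transport from $\varphi$ to $\pi$. We approximate it using one-dimensional integrals and linear algebra.

For $m\in\R$ and $\tau>0$, define
\begin{equation}\label{eq:psi}
\psi_i(m,\tau)=\min_{g\in\R}\ \log\int\exp\Big(-\ell_i(m+y)-gy-\frac{y^2}{2\tau}\Big)\frac{dy}{\sqrt{2\pi\tau}} .
\end{equation}
The objective is strictly convex and coercive in $g$. Let $G_i(m,\tau)$ be its minimizer. At the minimizer, the normalized integrand is a density in $y$ with mean zero, which we call the \emph{tilted law}. If $v$ is its variance, set $L_i(m,\tau)=1/v-1/\tau$. The substitution $x=m+y$ and the implicit function theorem show that $\psi_i$, $G_i$ and $L_i$ are smooth, even when $\ell_i$ is not.

For $(m,\lambda)\in\R^n\times[0,\infty)^n$, put
\[
\tau_i=t\,A_i^T\Big(I_d+t\sum_{j\ne i}\lambda_jA_jA_j^T\Big)^{-1}A_i,
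\qquad g_i=G_i(m_i,\tau_i).
\]
The \emph{EP equations} are
\begin{equation}\label{eq:EP}
m=h+tKg,\qquad \lambda_i=L_i(m_i,\tau_i),\quad i=1,\dots,n .
\end{equation}
They are a reparametrization of the fixed point equations of \citep{Minka2001, Opper2001}. To define a flow we need them to have exactly one solution. Uniqueness for log-concave factors was conjectured in \citep{Dehaene2015}, and we prove the case that we use.

\begin{proposition}\label{prop:EP}
For every $h\in\R^n$ and $t\in(0,1]$, the equations \eqref{eq:EP} have a unique solution, and it is smooth in $(h,t)$. For $\delta\in(0,1)$, it can be found to accuracy $\delta$ in at most $(n+\norm h+1/t)^C+C\log(1/\delta)$ Newton steps. Each step evaluates the scalar functions $G_i,L_i$ and their first derivatives, and uses at most $Cd^3$ arithmetic operations.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:EP}.
\end{proof}

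At this solution, the EP approximation of \eqref{eq:true} is
\begin{equation}\label{eq:F}
F(h,t)=\sum_{i}\Big[\psi_i(m_i,\tau_i)+\tfrac12\log(1+\lambda_i\tau_i)\Big]-\tfrac t2\,g^TKg-\tfrac12\log\det(I_n+tKD_\lambda).
\end{equation}
Writing $\nabla F$ for the gradient in $h$, define the residual
\[
\cE(h,t)=\tr(K\nabla^2F)+\nabla F^TK\nabla F-2\partial_tF .
\]
With \eqref{eq:true} in place of $F$, the residual would vanish by the heat equation.

We bound $\cE$ by a quantity that depends only on the design. For $\mu\in[0,4\kappa^4]^n$, let
\[
R^\mu=A(I_d+A^TD_\mu A)^{-1}A^T,\qquad B^\mu=A(I_d+A^TD_\mu A)^{-2}A^T,
\]
and define
\[
\Delta(A)=\sup_{\mu\in[0,4\kappa^4]^n,\ x\in[-1,1]^n}
\Big\{\sum_{i\ne j}(R^\mu_{ij})^4+\Big|\sum_{i\ne j}x_ix_jB^\mu_{ij}(R^\mu_{ij})^2\Big|\Big\}.
\]
Similar third and fourth powers appear as the leading terms of a formal expansion of the EP error \citep{Opper2013}. The next result shows that they control the whole residual, with no remainder and no smallness condition.

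\begin{proposition}\label{prop:residual}
There is a constant $C_0$, depending only on $\kappa$, such that
\[
\sup_{h\in\R^n,\ t\in(0,1]}|\cE(h,t)|\le E_0:=C_0r^2\Delta(A).
\]
Moreover $\nabla F=g$, and with $D=\sqrt n+\norm h$,
\begin{gather}
\norm{\nabla F}\le CD,\qquad \norm{\nabla^2F}\le Ct^{-1/2},\qquad \Big|F(h,t)+\sum_i\ell_i(h_i)\Big|\le CD^2t^{1/2},\label{eq:reg1}\\
|\partial_tF|\le CD^2t^{-1/2},\qquad \norm{\partial_t\nabla F}\le CDt^{-1},\qquad |\partial_t^2F|\le CD^2t^{-3/2}.\label{eq:reg2}
\end{gather}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:EP}.
\end{proof}

\subsection{The convergence rate of the flow proposal}

For $s\in[0,\pi/2)$, define the velocity
\[
u(s,z)=\cos(s)\,A^T\nabla F\big(\sin(s)Az,\cos^2s\big).
\]
Draw $z_0\sim\mathrm N_d(0,I_d)$ and solve $\partial_sz_s=u(s,z_s)$. The \emph{flow proposal} $Q$ is the law of $\lim_{s\uparrow\pi/2}z_s$.

\begin{theorem}\label{thm:flow}
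Under (A1) and (A2), the flow proposal has a positive continuous density $q$, and
\[
e^{-E_0}\le\frac{q(z)}{\pi(z)}\le e^{E_0}\qquad\text{for every }z\in\R^d .
\]
In particular, the exact convergence rate of the MHI sampler is at most $1-e^{-E_0}$. In addition, $|\log Z-F(0,1)|\le E_0/2$.
\end{theorem}

\begin{proof}
By \eqref{eq:reg1},
\begin{equation}\label{eq:ubound}
\norm{u(s,z)}\le C(\sqrt n+\norm z),\qquad \norm{\nabla_zu(s,z)}\le C .
\end{equation}
The flow maps $\Phi_s:z_0\mapsto z_s$ and their Jacobians are therefore Lipschitz in $s$, locally uniformly in $z_0$. As $s\uparrow\pi/2$, they converge to a continuously differentiable map $\Phi$ and its Jacobian. By Gr\"onwall's inequality $\Phi$ is bi-Lipschitz, so it is a diffeomorphism of $\R^d$. Hence $q(\Phi(z_0))=\varphi(z_0)/\det\nabla\Phi(z_0)$.

Let $U(s,z)=\log\varphi(z)+F(\sin(s)Az,\cos^2s)$. Evaluating $F$, $g$ and $\cE$ at $(\sin(s)Az,\cos^2s)$, we have
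\begin{align*}
\partial_sU&=\cos(s)\,g^TAz-2\sin(s)\cos(s)\,\partial_tF,\\
u^T\nabla_zU&=-\cos(s)\,g^TAz+\sin(s)\cos(s)\,g^TKg,\\
\tr\nabla_zu&=\sin(s)\cos(s)\tr(K\nabla^2F).
\end{align*}
Adding these gives
\begin{equation}\label{eq:continuity}
\partial_sU+u^T\nabla_zU+\tr\nabla_zu=\sin(s)\cos(s)\,\cE .
\end{equation}
At $z=z_s$, the left side is the derivative of $U(s,z_s)+\log\det\nabla\Phi_s(z_0)$. This function equals $\log\varphi(z_0)+F(0,1)$ at $s=0$. By \eqref{eq:reg1}, $U(s,z_s)\to\log(Z\pi(\Phi(z_0)))$ as $s\uparrow\pi/2$. Since $\int_0^{\pi/2}\sin s\cos s\,ds=1/2$, Proposition~\ref{prop:residual} yields
\[
\Big|\log\frac{Z\pi(z)}{q(z)}-F(0,1)\Big|\le\frac{E_0}2\qquad\text{for every }z .
\]
Because $Z=\int(Z\pi/q)\,dQ$, it follows that $|\log Z-F(0,1)|\le E_0/2$. The two inequalities together bound $|\log(\pi/q)|$ by $E_0$.
\end{proof}

\subsection{A proposal with finitely many steps}

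Discretizing the flow introduces an error that grows quadratically in the tails. A slightly wider initial Gaussian absorbs it. Fix $\eta\in(0,1]$ and an integer $J\ge3$, and let $\delta=\pi/(2J)$. Draw $z_0\sim\mathrm N_d(0,(1+\eta/d)I_d)$, whose density we denote by $\varphi_\eta$, and set
\[
z_{j+1}=z_j+\delta\,u(j\delta,z_j),\qquad j=0,\dots,J-1 .
\]
Let $Q_J$ be the law of $z_J$.

\begin{theorem}\label{thm:euler}
Assume (A1) and (A2). There is a constant $C_1$, depending only on $\kappa$, such that if $J/\log J\ge C_1d/\eta$, then $z_0\mapsto z_J$ is a diffeomorphism of $\R^d$. The density
\[
q_J(z_J)=\varphi_\eta(z_0)\Big/\prod_{j=0}^{J-1}\det\big(I_d+\delta\nabla_zu(j\delta,z_j)\big)
\]
of $Q_J$ then satisfies
\begin{equation}\label{eq:envelope}
Z\pi(z)\le e^{F(0,1)+E_0+\eta}\,q_J(z)\qquad\text{for every }z\in\R^d .
\end{equation}
The MHI sampler with proposal $Q_J$ has exact convergence rate at most $1-e^{-3E_0/2-\eta}$.
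\end{theorem}

\begin{proof}
See Appendix~\ref{app:euler}.
\end{proof}

For fixed $\eta$ we may take $J=O(d\log d)$. A draw from $Q_J$ and its density require $J$ solutions of \eqref{eq:EP} and $J$ determinants. The matrices in these determinants are given in closed form by \eqref{eq:hessian} below. The construction involves no training and no inner Monte Carlo step, and the MHI sampler does not need the value of $E_0$. If a number $E\ge E_0$ is known, \eqref{eq:envelope} also gives a rejection sampler.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:euler}, let $E\ge E_0$. Draw $z\sim Q_J$ and accept it with probability $e^{-F(0,1)-E-\eta}Z\pi(z)/q_J(z)$, repeating until acceptance. The output has law $\Pi$, and the expected number of proposals is at most $e^{3E/2+\eta}$.
\end{corollary}

\begin{proof}
The stated probability is at most one by \eqref{eq:envelope}, and it involves only the unnormalized posterior $Z\pi$. Its mean under $Q_J$ is $Ze^{-F(0,1)-E-\eta}$, which is at least $e^{-3E/2-\eta}$ by Theorem~\ref{thm:flow}.
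\end{proof}

\section{Convergence complexity analysis with random designs}\label{sec:complexity}

It remains to bound $\Delta(A)$. For a random design and a fixed $\mu$, the off-diagonal entries of $R^\mu$ have order $n^{-1/2}$. This entrywise estimate is not enough, because the maximizing $\mu$ and $x$ depend on $A$ and the cubic sum needs cancellation. We work under the following condition on the law of $A$.
\begin{enumerate}
\item[(A3)] For every $x\in\{-1,1\}^n$, the matrices $K$ and $D_xKD_x$ have the same law. The log-Sobolev inequality $\mathrm{Ent}(f^2)\le(2\kappa/n)\E\norm{\nabla f}_F^2$ holds for locally Lipschitz $f:\R^{n\times d}\to\R$. Finally, $\E\norm A^2\le\kappa/4$, and $\E\norm{A_i}^2\ge4/\kappa$ for every $i$.
\end{enumerate}
The first requirement holds whenever the rows are independent and symmetric.

\begin{theorem}\label{thm:random}
Assume (A3). With probability at least $1-Ce^{-cn}$, condition (A2) holds and $\Delta(A)\le C$. On this event, for all losses satisfying (A1), including losses that depend on $A$, the flow proposal satisfies
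\[
\sup_z\Big|\log\frac{\pi(z)}{q(z)}\Big|\le Cr^2,
\qquad
\sup_z\W_\rho(P^k(z,\cdot),\Pi)\le\big(1-e^{-Cr^2}\big)^k
\]
for all $k\ge1$ and all lower semicontinuous metrics $\rho\le1$. For the proposal $Q_J$ of Theorem~\ref{thm:euler}, the second bound holds with $Cr^2+\eta$ in place of $Cr^2$.
\end{theorem}

\begin{proof}
The first sentence is proved in Appendix~\ref{app:random}. The rest follows from Theorems~\ref{thm:flow} and~\ref{thm:euler} and from \eqref{eq:exact}.
\end{proof}

\subsection{Application: Bayesian binary response and quantile regression}

Let $X$ have independent rows $X_i\sim\mathrm N_d(0,\sigma^2n^{-1}I_d)$, and let $\beta\sim\mathrm N_d(0,\alpha^{-1}\Sigma)$ with $\Sigma$ positive definite. As a function of $x=X_i^T\beta$, the negative log-likelihood of $Y_i$ is, up to a constant, one of
\[
\log(1+e^x)-Y_ix,\qquad -\log\Phi_{\mathrm N}\big((2Y_i-1)x\big),\qquad (Y_i-x)(p-I_{Y_i<x}).
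\]
Here $\Phi_{\mathrm N}$ is the standard normal distribution function. The first two models are logistic and probit regression, with $Y_i\in\{0,1\}$. The third is quantile regression at level $p\in(0,1)$, with $Y_i\in\R$ and the scale fixed at one. All three losses satisfy (A1) with $r=1$, whatever the value of $Y_i$. For probit regression this follows from $0\le-(\log\Phi_{\mathrm N})''\le1$.

\begin{corollary}\label{cor:glm}
Consider any of the three models. Suppose $d/n\to\gamma\in(0,\infty)$, $\norm\Sigma\le1$, $\tr(\Sigma)\ge s_0d$ and $\alpha\ge\alpha_0$, where $\sigma,s_0,\alpha_0>0$ are fixed. There is a finite constant $a_1=a_1(\gamma,\sigma,s_0,\alpha_0)$ such that, almost surely for all large $n$, the MHI sampler with the flow proposal satisfies
\[
\sup_Y\ \sup_{\beta\in\R^d}\ \W_\rho\big(P^k(\beta,\cdot),\Pi(\cdot\mid X,Y)\big)\le\big(1-e^{-a_1/\alpha}\big)^k
\]
for all $k\ge1$ and all lower semicontinuous metrics $\rho\le1$. With the proposal $Q_J$ of Theorem~\ref{thm:euler}, the bound is $(1-e^{-a_1/\alpha-\eta})^k$, and rejection sampling gives an exact posterior draw after at most $e^{a_1/\alpha+\eta}$ proposals on average.
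\end{corollary}

\begin{proof}
Set $z=\alpha^{1/2}\Sigma^{-1/2}\beta$ and $A=X\Sigma^{1/2}$. The losses become $\ell_i(\alpha^{-1/2}\,\cdot)$, which satisfy (A1) with $r=\alpha^{-1/2}\max\{1,\alpha_0^{-1/2}\}$. The Gaussian log-Sobolev inequality holds for $A$ with $\sigma^2$ in place of $\kappa$. Also,
\[
\E\norm A^2\le\sigma^2\big((\sqrt n+\sqrt d)^2+1\big)/n,\qquad \E\norm{A_i}^2\ge\sigma^2s_0d/n .
\]
Hence, for large $n$, we have $r\le\kappa$ and (A3) for some $\kappa=\kappa(\gamma,\sigma,s_0,\alpha_0)$. Apply Theorem~\ref{thm:random}, Corollary~\ref{cor:exact} and the Borel-Cantelli lemma.
\end{proof}

For fixed $\alpha$, the linear predictors have prior variance of order one and the rate is bounded away from one. If $\alpha\to\infty$, however slowly, the rate of the flow proposal tends to zero. For comparison, when $\Sigma=I_d$ the bound of \citep{BrownJones} stays away from one only if $\alpha$ is at least of order $d$.

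\subsection{Gaussian proposals}

The need for a bounded trace in \citep{BrownJones} cannot be overcome, in the regime of fixed $\alpha$, by choosing a better Gaussian. Here we absorb $\alpha^{-1/2}$ into $A$.

\begin{proposition}\label{prop:gaussian}
Let $\ell_i(x)=\log(1+e^x)-Y_ix$ with $Y_i\in\{0,1\}$, and assume (A2). Every Gaussian proposal has $\e^*\le Ce^{-cn}$.
\end{proposition}

\begin{proof}
The losses grow at most linearly. If the proposal covariance has an eigenvalue below one, then $q/\pi\to0$ along the corresponding eigenvector and $\e^*=0$. Otherwise $q\le(2\pi)^{-d/2}$ everywhere.

Let $z^*$ be the mode of $\pi$, put $h=Az^*$, and define $f_i(x)=\ell_i(h_i+x)-\ell_i(h_i)-\ell_i'(h_i)x\ge0$. The first-order condition at $z^*$ gives, for $\xi\sim\mathrm N_d(0,I_d)$,
\[
\e^*\le\frac{(2\pi)^{-d/2}}{\pi(z^*)}=\E\exp\Big(-\sum_if_i(A_i^T\xi)\Big).
\]
Comparing $z^*$ with $0$ gives $\norm{z^*}^2\le2n\log2$. The set $\mathcal I=\{i:h_i^2\le4\kappa\}$ therefore has at least $n/2$ elements. For $i\in\mathcal I$ we have $f_i(x)\ge c\min\{x^2,1\}$.

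The function $f(\xi)=(\sum_{i\in\mathcal I}\min\{(A_i^T\xi)^2,1\})^{1/2}$ is $\sqrt\kappa$-Lipschitz, and $\E f^2\ge cn$ by (A2). By Gaussian concentration, $f^2\ge cn$ outside an event of probability at most $Ce^{-cn}$. Hence $\e^*\le\E e^{-cf^2}\le Ce^{-cn}$.
\end{proof}

\section{Final remarks}\label{sec:final}

For the random designs considered here, an independence sampler can have a dimension-free exact rate even though the number of parameters is proportional to the number of observations and the linear predictors have order one. The estimate behind this is uniform over the state space, so it also gives exact sampling.

The results have several limitations. We have not optimized the constants, and they may be large. A proposal costs a polynomial number of operations, far more than a Gaussian draw. Theorems~\ref{thm:flow} and~\ref{thm:euler} treat the solution of \eqref{eq:EP} as exact, as the posterior mode is treated in \citep{BrownJones}. Proposition~\ref{prop:EP} shows that any accuracy can be reached, but we have not analyzed rounding errors. Our assumptions exclude Poisson regression, an unscaled intercept, and an unknown scale in quantile regression. Finally, Theorem~\ref{thm:flow} holds for every design satisfying (A2), but $\Delta(A)$ can have order $n$, for instance when rows are repeated in pairs. We do not know whether a comparably explicit proposal has a dimension-free rate under (A2) alone.

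\appendix

\section{Proof of Propositions~\ref{prop:EP} and~\ref{prop:residual}}\label{app:EP}

We first study an arbitrary solution of \eqref{eq:EP}. Lemma~\ref{lem:apriori} bounds it, Lemma~\ref{lem:linear} linearizes the equations around it, and Lemma~\ref{lem:stable} inverts the linearization. The one-dimensional facts that we need are collected in Lemma~\ref{lem:tilt}.

Let $v_i$, $k_{3,i}$ and $k_{4,i}$ be the second, third and fourth cumulants of the $i$th tilted law, and set
\[
a_i=\frac{k_{3,i}}{v_i^3},\qquad b_i=\frac{k_{4,i}-k_{3,i}^2/v_i}{v_i^4},\qquad \Lambda=D_\lambda,\qquad V=D_v .
\]
With $\circ$ denoting the entrywise product, define
\begin{gather*}
R=tA(I+tA^T\Lambda A)^{-1}A^T,\qquad B=A(I+tA^T\Lambda A)^{-2}A^T,\qquad S=(I+tK\Lambda)^{-1},\\
W=\Lambda S,\qquad N=R\circ R-V^2,\qquad T=\tfrac12(D_aRD_a+D_b).
\end{gather*}
Since $SA=A(I+tA^T\Lambda A)^{-1}$, we have $tSK=R$, $S=I-R\Lambda$ and $SKS^T=B$. For every $\lambda$, the Sherman-Morrison formula gives
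\begin{equation}\label{eq:SM}
1/\tau_i=1/R_{ii}-\lambda_i .
\end{equation}
At a solution, therefore, $v_i=R_{ii}=\tau_i/(1+\lambda_i\tau_i)$, and $N$ has zero diagonal.

\begin{lemma}\label{lem:apriori}
Every solution satisfies $t\lambda_i\le4\kappa^4$, $ct\le v_i\le\tau_i\le\kappa t$, and $\norm g\le C(\sqrt n+\norm h)$. Moreover,
\begin{gather*}
\norm S+\norm B\le C,\qquad \norm\Lambda+\norm W\le Ct^{-1/2},\qquad \norm{D_a}\le Crt^{-1},\\
\norm N\le Ct^2,\qquad \norm T\le Ct^{-3/2}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\bar\mu=t\max_i\lambda_i$. By (A2), $\tau_i\le\kappa t$, $\norm R\le\kappa t$, $\norm B\le\kappa$, and
\[
v_i=R_{ii}\ge\frac{t}{\kappa(1+\kappa\bar\mu)}.
\]
Lemma~\ref{lem:tilt}(i) then gives $\bar\mu\le\kappa(1+\sqrt{\kappa(1+\kappa\bar\mu)/2})$. If $\bar\mu\ge1$, the right side is at most $2\kappa^2\sqrt{\bar\mu}$. Thus $\bar\mu\le4\kappa^4$ and $v_i\ge ct$. Parts (i) and (ii) of Lemma~\ref{lem:tilt} now give $\lambda_i\le Ct^{-1/2}$, $|a_i|\le Cr/t$ and $|b_i|\le Ct^{-3/2}$. The matrix bounds follow, using $0\preceq R\circ R\preceq\norm RV$ for $N$.

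By (A1) and monotonicity, there are $x_i\in[0,r]$ with $|\ell_i'(m_i)-x_im_i|\le2r$. Lemma~\ref{lem:tilt}(i) gives $\norm{g+D_xm}\le C\sqrt n$. Substituting $m=h+tKg$, we obtain $\norm{(I+tD_xK)g}\le C(\sqrt n+\norm h)$. Finally,
\[
(I+tD_xK)^{-1}=I-tD_xA(I+tA^TD_xA)^{-1}A^T
\]
has norm at most $1+\kappa^2$.
\end{proof}

\begin{lemma}\label{lem:linear}
At a solution, consider any first-order variation $(\dot m,\dot\lambda,\dot t)$, and put $e=N\dot\lambda-\dot t\,(B_{ii})_{i\le n}$. The induced variations of $g$ and of $L=(L_i(m_i,\tau_i))_{i\le n}$ are
\[
\dot g=-\Lambda\dot m-\tfrac12D_ae,\qquad \dot L=-D_a\dot m+\tfrac12D_be .
\]
\end{lemma}

\begin{proof}
Let $p_i=1/\tau_i$. Since $\dot R=-RD_{\dot\lambda}R+\dot tB$, differentiating \eqref{eq:SM} gives $v_i^2\dot p_i=e_i$.

Now drop the index $i$, and regard the tilted law as a law for $x=m+y$. At fixed $x$, its log density varies by $(p\dot m-\dot g)y-\dot py^2/2$ plus a constant. Its mean $m$ and its variance $v$ therefore satisfy
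\[
\dot m=v(p\dot m-\dot g)-\tfrac12k_3\dot p,\qquad
\dot v=k_3(p\dot m-\dot g)-\tfrac12(k_4+2v^2)\dot p .
\]
Since $\lambda=1/v-p$, the first equation gives $\dot g=-\lambda\dot m-k_3\dot p/(2v)$. Eliminating $p\dot m-\dot g$ from the second gives
\[
\dot L=-\frac{\dot v}{v^2}-\dot p=-\frac{k_3}{v^3}\dot m+\frac{k_4-k_3^2/v}{2v^2}\dot p .
\]
Substituting $\dot p=e/v^2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:stable}
At every solution, $I-NT$ is invertible and $\norm{(I-NT)^{-1}}\le C$.
\end{lemma}

\begin{proof}
Let $M=I+VTV$, $\Omega=V^{-1}(R\circ R)V^{-1}$ and $\Lambda_+=\Lambda+(\kappa t)^{-1}I$. By (A2), $tA^T\Lambda_+A\preceq I+tA^T\Lambda A$, and hence $R\preceq\Lambda_+^{-1}$. The Schur product theorem gives $0\preceq R\circ R\preceq\Lambda_+^{-1}V$, that is,
\begin{equation}\label{eq:Omega}
0\preceq\Omega\preceq(\Lambda_+V)^{-1}.
\end{equation}

Next we bound $M$. If $\lambda_i>0$, then $\tau_i>v_i$. Lemma~\ref{lem:tilt}(iii) with $p=k_{3,i}/(\tau_i-v_i)$ yields
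\[
\frac{a_i^2}{\lambda_i}+b_i=\frac1{v_i^4}\Big(k_{4,i}+\frac{k_{3,i}^2}{\tau_i-v_i}\Big)\le\frac{2(\tau_i-v_i)}{v_i^3}.
\]
If $\lambda_i=0$, then $\tau_i=v_i$, and Lemma~\ref{lem:tilt}(iii) forces $a_i=0$ and $b_i\le0$. Since $R\preceq\Lambda_+^{-1}$, these bounds give $M\preceq\diag(\tau_i/v_i)=(I-\Lambda V)^{-1}$. In the other direction, $M\succeq I+\frac12VD_bV\succeq cI$ by Lemma~\ref{lem:tilt}(iv). Thus $H=I-M^{-1}$ satisfies $\norm H\le C$ and $H\preceq\Lambda V$.

By \eqref{eq:Omega}, the largest eigenvalue of $\Omega^{1/2}H\Omega^{1/2}$ is at most
\[
\norm{(\Lambda V)^{1/2}\Omega(\Lambda V)^{1/2}}\le\max_i\frac{\kappa t\lambda_i}{1+\kappa t\lambda_i}\le1-\frac1{1+4\kappa^5}.
\]
Also $\norm\Omega\le C$ by Lemma~\ref{lem:apriori}. Therefore
\[
(I-H\Omega)^{-1}=I+H\Omega^{1/2}(I-\Omega^{1/2}H\Omega^{1/2})^{-1}\Omega^{1/2}
\]
exists and has norm at most $C$. Finally,
\[
V(I-TN)V^{-1}=I-(M-I)(\Omega-I)=M(I-H\Omega),
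\]
and $\norm V\norm{V^{-1}}\le C$. This bounds $(I-TN)^{-1}$, whose transpose is $(I-NT)^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:EP}]
Fix $(h,t)$ and let $\Psi(m,\lambda)=(m-h-tKg,\ \lambda-L)$. By Lemma~\ref{lem:linear}, at a solution the linear system $\dot\Psi=(x,y)$ is equivalent to
\begin{equation}\label{eq:solve}
\dot m=Sx-\tfrac12RD_ae,\qquad \dot\lambda=y-D_aSx+Te,
\end{equation}
with $e=N\dot\lambda$. By Lemma~\ref{lem:stable} it has exactly one solution, determined by $e=(I-NT)^{-1}N(y-D_aSx)$. Thus the Jacobian of $\Psi$ is invertible, and its inverse has norm at most $C/t$.

Replace each $\ell_i$ by $\omega\ell_i$ for $\omega\in[0,1]$, which preserves (A1). The losses grow at most quadratically, so $\Psi$ extends smoothly to slightly negative $\omega$ and $\lambda_i$. By Lemma~\ref{lem:apriori}, the set of solutions $(m,\lambda,\omega)$ is compact. By the implicit function theorem, each solution lies on a locally unique smooth branch in $\omega$. For $\omega\in[0,1]$ this branch has $\lambda\ge0$, because $L_i\ge0$. The number of solutions is therefore finite and locally constant on $[0,1]$. At $\omega=0$ we have $G_i=L_i=0$, and $(h,0)$ is the only solution. Hence there is exactly one solution at $\omega=1$. The implicit function theorem also gives smoothness in $(h,t)$.

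For the computation, let $\Theta=n+\norm h+1/t$. Within distance $c$ of the branch, we have $ct\le\tau_i\le2\kappa t$ and $\norm m\le C\Theta$. There, Lemma~\ref{lem:tilt}(i) gives $1/v_i\le2/\tau_i+C$. Differentiating under the integral, as in Lemma~\ref{lem:linear}, expresses the first two derivatives of $G_i$ and $L_i$ in $(m_i,\tau_i,\omega)$ as fixed polynomials in $1/\tau_i$, $1/v_i$, and joint moments of $y$ and $\ell_i(m_i+y)-\ell_i(m_i)$. These moments are at most $\Theta^C$, by (A1) and the Poincar\'e inequality for the tilted law. The first two derivatives of $\Psi$ are therefore at most $\Theta^C$ near the branch.

It follows that the branch has speed at most $\Theta^C$, and that Newton's method converges quadratically from distance $\Theta^{-C}$. Start at $(h,0)$ and take one Newton step at each point of a grid in $\omega$ with spacing $\Theta^{-C'}$, for a large enough constant $C'$. The iterates stay in the region of quadratic convergence. A further $C\log(1/\delta)$ steps at $\omega=1$ reach accuracy $\delta$. Each step needs a bounded number of matrix products and inversions, and $n\le\kappa^2d$.
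\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
\emph{First derivatives.} Applying the envelope theorem to \eqref{eq:psi}, in the variable $x=m+y$, gives
\[
\partial_m\psi_i=g_i,\qquad \partial_\tau\psi_i=\frac{v_i-\tau_i}{2\tau_i^2}=-\frac{\lambda_i}{2(1+\lambda_i\tau_i)} .
\]
Now vary $(h,t)$ and let the solution follow. The variation of $\log\det(I+tK\Lambda)$ is $\sum_iR_{ii}\dot\lambda_i+\dot t\tr(KW)$. In \eqref{eq:F}, the terms in $\dot\tau_i$ cancel by the last display, and the terms in $\dot\lambda_i$ cancel by \eqref{eq:SM}. Since $\dot m=\dot h+\dot tKg+tK\dot g$, we are left with
\begin{equation}\label{eq:first}
\nabla F=g,\qquad 2\partial_tF=g^TKg-\tr(KW).
\end{equation}

\emph{Second derivatives.} Put $x=\dot h+\dot tKg$. By Lemma~\ref{lem:linear}, the identities \eqref{eq:solve} hold with $y=0$ and $e=N\dot\lambda-\dot t(B_{ii})_{i\le n}$. Using $I-\Lambda R=S^T$, we obtain
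\begin{equation}\label{eq:response}
\begin{gathered}
e=-(I-NT)^{-1}\big(ND_aSx+\dot t\,(B_{ii})_{i\le n}\big),\\
\dot g=-Wx-\tfrac12S^TD_ae,\qquad \dot\lambda=-D_aSx+Te .
\end{gathered}
\end{equation}
Taking $\dot t=0$ gives
\begin{equation}\label{eq:hessian}
\nabla^2F=-W+\tfrac12S^TD_a(I-NT)^{-1}ND_aS .
\end{equation}

\emph{The residual.} By \eqref{eq:first}, $\cE=\tr(K(\nabla^2F+W))$. Using \eqref{eq:hessian}, $SKS^T=B$, and the fact that $N$ has zero diagonal,
\begin{align*}
2\cE&=\tr\big(D_aBD_a(I-NT)^{-1}N\big)\\
&=\sum_{i\ne j}a_ia_jB_{ij}R_{ij}^2+\tr\big(D_aBD_aNT(I-NT)^{-1}N\big).
\end{align*}
By Lemma~\ref{lem:apriori}, $\mu=t\lambda$ lies in $[0,4\kappa^4]^n$, and $R=tR^\mu$, $B=B^\mu$. Since $|a_i|\le Cr/t$, the first term is at most $Cr^2\Delta(A)$ in absolute value. By Lemmas~\ref{lem:apriori} and~\ref{lem:stable}, the absolute value of the second is at most
\[
C\norm{D_a}^2\norm T\norm N_F^2\le Cr^2t^{-2}t^{-3/2}t^4\Delta(A)\le Cr^2\Delta(A).
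\]

\emph{Regularity.} The bounds on $\nabla F$, $\partial_tF$ and $\nabla^2F$ follow from \eqref{eq:first}, \eqref{eq:hessian}, and Lemmas~\ref{lem:apriori} and~\ref{lem:stable}. With $\dot h=0$ and $\dot t=1$, \eqref{eq:response} gives $\norm e\le CD$, $\norm{\partial_tg}\le CD/t$ and $\norm{\partial_t\lambda}\le CDt^{-3/2}$. Since $\partial_tW=S^T(\partial_t\Lambda)S-WKW$, we have
\[
2\partial_t^2F=2g^TK\partial_tg-\sum_iB_{ii}\partial_t\lambda_i+\tr(KWKW),
\]
which is at most $CD^2t^{-3/2}$ in absolute value.

It remains to compare $F$ with $-\sum_i\ell_i(h_i)$. Lemma~\ref{lem:tilt}(i) gives $\sum_i|\psi_i+\ell_i(m_i)|\le Cn\sqrt t$. Since $\norm{m-h}\le CtD$, (A1) gives $\sum_i|\ell_i(m_i)-\ell_i(h_i)|\le CtD^2$. Also $tg^TKg\le CtD^2$. Both $\sum_i\log(1+\lambda_i\tau_i)$ and $\log\det(I+tK\Lambda)$ lie between $0$ and $t\tr(K\Lambda)\le Cn\sqrt t$. This proves the last bound in \eqref{eq:reg1}.
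\end{proof}

\section{Proof of Theorem~\ref{thm:euler}}\label{app:euler}

For $C_1$ large, \eqref{eq:ubound} gives $\delta\norm{\nabla_zu}\le1/2$. Each step is then a smooth diffeomorphism, and the formula for $q_J$ follows by change of variables. Write $s_j=j\delta$, $u_j=u(s_j,z_j)$ and $D=\sqrt d+\norm{z_0}$. By \eqref{eq:ubound} and $n\le\kappa^2d$, we have $\norm{z_j}+\norm{u_j}\le CD$. Let $U$ be as in the proof of Theorem~\ref{thm:flow}, extended by $U(\pi/2,z)=\log(Z\pi(z))$. Define
\[
I_j=U(s_{j+1},z_{j+1})-U(s_j,z_j)+\log\det\big(I+\delta\nabla_zu(s_j,z_j)\big).
\]

Suppose first that $j\le J-2$. For $s\in[s_j,s_{j+1}]$, put
\[
z(s)=z_j+(s-s_j)u_j,\qquad h(s)=\sin(s)Az(s),\qquad t(s)=\cos^2s .
\]
Then $\norm h+\norm{h'}+\norm{h''}\le CD$, $|t'|\le2\sqrt t$ and $|t''|\le2$. The second derivative of $U(s,z(s))$ is
\[
-\norm{u_j}^2+\nabla F^Th''+h'^T\nabla^2Fh'+2t'h'^T\partial_t\nabla F+t'^2\partial_t^2F+t''\partial_tF .
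\]
By \eqref{eq:reg1} and \eqref{eq:reg2}, its absolute value is at most $CD^2/\cos s$, and $\cos s\ge(J-j-1)/J$. The log determinant differs from $\delta\tr\nabla_zu$ by at most $Cd\delta^2$. Taylor's theorem and \eqref{eq:continuity} now give
\[
|I_j|\le\frac{\delta E_0}2+\frac{CD^2}{J(J-j-1)} .
\]

For the last step, $\cos s_{J-1}\le\delta$, and both $\norm{z_J-z_{J-1}}$ and $\norm{Az_J-\sin(s_{J-1})Az_{J-1}}$ are at most $C\delta D$. The last bound in \eqref{eq:reg1}, together with (A1) and \eqref{eq:ubound}, gives $|I_{J-1}|\le C\delta D^2$.

Summing over $j$ and using $J\delta/2<1$, we obtain
\[
\log\frac{Z\pi(z_J)}{q_J(z_J)}\le F(0,1)+E_0+C(d+\norm{z_0}^2)\frac{\log J}J+\log\frac{\varphi(z_0)}{\varphi_\eta(z_0)} .
\]
For $C_1$ large, the third term is at most $\eta/4+\eta\norm{z_0}^2/(4d)$. The fourth equals
\[
\frac d2\log\Big(1+\frac\eta d\Big)-\frac{\eta\norm{z_0}^2}{2(d+\eta)}\le\frac\eta2-\frac{\eta\norm{z_0}^2}{4d}.
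\]
This proves \eqref{eq:envelope}. The bound on the rate follows because $\log Z\ge F(0,1)-E_0/2$. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

We bound moments of order $n$ for fixed $(\mu,x)$ and then chain over these $2n$ parameters. Write $\norm{\cdot}_p$ for the $L^p$ norm under the law of $A$. By \citep{Aida1994}, the log-Sobolev inequality in (A3) implies that, for locally Lipschitz $f$ and $p\ge2$,
\begin{equation}\label{eq:AS}
\norm{f-\E f}_p\le\sqrt{\kappa p/n}\ \big\lVert\,\norm{\nabla f}_F\big\rVert_p .
\end{equation}
In particular, a $1$-Lipschitz function has variance at most $C/n$, and it deviates from its mean by $y$ with probability at most $Ce^{-cny^2}$. Apply this to $\norm A$ and to each $\norm{A_i}$. The moment conditions in (A3) and a union bound show that (A2) holds with probability at least $1-Ce^{-cn}$.

Fix $\mu\in[0,4\kappa^4]^n$ and write $R=R^\mu$. Let $\mathcal Y$ be the class of matrices $R$, $RD_1R$ and $RD_1RD_2R$, where $D_1,D_2$ are deterministic diagonal matrices of norm at most $4\kappa^4$. The constants below are uniform over $\mu$ and over $\mathcal Y$. Every $Y\in\mathcal Y$ has two properties.

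First, $R=(I+KD_\mu)^{-1}K$. Conjugating $K$ by a diagonal sign matrix therefore conjugates $Y$ by the same matrix. By (A3), for $i\ne j$ and $Y,Y',Y''\in\mathcal Y$,
\begin{equation}\label{eq:meanzero}
\E Y_{ij}=0,\qquad \E\big[Y_{ij}Y'_{ij}Y''_{ij}\big]=0 .
\end{equation}
Second, $\norm{(I+A^TD_\mu A)^{-1}}\le1$. By the product rule, a variation $\dot A$ of the design gives
\begin{equation}\label{eq:lip}
\norm{\dot Y}_F\le\zeta\norm{\dot A}_F,\qquad \zeta=C(1+\norm A)^7 .
\end{equation}
Applying \eqref{eq:AS} to $\norm A$ shows that $\norm\zeta_{16n}\le C$.

\emph{Quartic sums.} By \eqref{eq:AS}, \eqref{eq:meanzero} and \eqref{eq:lip}, $\E Y_{ij}^4\le C/n^2$ for $i\ne j$. Thus $f_Y=(\sum_{i\ne j}Y_{ij}^4)^{1/4}$ satisfies $\E f_Y\le C$. As a function of $Y$, it is a seminorm dominated by the Frobenius norm, so $\norm{\nabla f_Y}_F\le\zeta$. A second use of \eqref{eq:AS} gives
\begin{equation}\label{eq:quartic}
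\norm{f_Y}_{16n}\le C .
\end{equation}

\emph{Cubic sums.} Let $f=\sum_{i\ne j}w_{ij}Y_{ij}Y'_{ij}Y''_{ij}$ with deterministic $|w_{ij}|\le1$. By \eqref{eq:meanzero}, $\E f=0$. H\"older's inequality with exponents $(2,4,4)$ and \eqref{eq:lip} give
\[
\norm{\nabla f}_F\le\zeta\,(f_Yf_{Y'}+f_Yf_{Y''}+f_{Y'}f_{Y''}).
\]
By \eqref{eq:AS} and \eqref{eq:quartic},
\begin{equation}\label{eq:cubic}
\norm f_{4n}\le C .
\end{equation}

\emph{The supremum.} Consider the two processes
\[
\Gamma_1(\mu,x)=\sum_{i\ne j}(R^\mu_{ij})^4,\qquad \Gamma_2(\mu,x)=\sum_{i\ne j}x_ix_jB^\mu_{ij}(R^\mu_{ij})^2 .
\]
Take a deterministic direction $(\dot\mu,\dot x)$ with entries in $[-1,1]$. Then $\dot R=-RD_{\dot\mu}R\in\mathcal Y$ and $|\dot\Gamma_1|\le4f_R^3f_{\dot R}$. By \eqref{eq:quartic}, $\Gamma_1$ and $\dot\Gamma_1$ have $L^{4n}$ norm at most $C$.

Since $B^\mu=R-RD_\mu R$, both $\Gamma_2$ and $\dot\Gamma_2$ are sums of a bounded number of cubic sums of the form above. By \eqref{eq:cubic}, they also have $L^{4n}$ norm at most $C$.

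Integrating along segments shows that each process is $C$-Lipschitz from the parameter box, with the maximum norm, into $L^{4n}$. After rescaling the box to $[0,1]^{2n}$, Lemma~\ref{lem:chain} gives $\norm{\Delta(A)}_{4n}\le C$. By Markov's inequality, $\Delta(A)\le eC$ with probability at least $1-e^{-4n}$. \qed

\section{Technical Lemmas}

Part (iii) of the next lemma uses the improvement of the Poincar\'e inequality due to Cordero-Erausquin, Fradelizi and Maurey \citep{CFM2004}. We include the short argument because we need it without centering the derivative.

\begin{lemma}\label{lem:tilt}
Let $\ell$ satisfy (A1), and let $m\in\R$ and $0<\tau\le2\kappa$. Let $v$, $k_3$ and $k_4$ be the second, third and fourth cumulants of the tilted law. Then:
\begin{enumerate}
\item[(i)] $|G+\ell'(m)|\le C$, \ $0\le L\le r(1+(2v)^{-1/2})$, \ and \ $|\psi+\ell(m)|\le C\sqrt\tau$;
\item[(ii)] $|k_3|\le Cr\tau^2$ \ and \ $|k_4|\le C\tau^{5/2}$;
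\item[(iii)] $k_4+2pk_3\le(\tau-v)(p^2+2v)$ for every $p\in\R$;
\item[(iv)] $k_4+2v^2-k_3^2/v\ge cv^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expectations are under the tilted law. Its density is proportional to $e^{-\chi}$, where $\chi(y)=\ell(m+y)+Gy+y^2/(2\tau)$. Since $\chi$ is $1/\tau$-strongly convex, the Poincar\'e inequality $\Var f\le\tau\E f'^2$ holds \citep{Brascamp1976}. As $\E y=0$, it gives $v\le\tau$ and $\E y^4\le5\tau^2$.

(i) Put $w(y)=\ell'(m+y)+G$. Integration by parts gives $\E w=0$ and
\begin{equation}\label{eq:ibp}
\E y^{j+1}=j\tau\E y^{j-1}-\tau\E[y^jw],\qquad j\ge1 .
\end{equation}
From $\E w=0$ and (A1), we get $|w(y)|\le r(1+\sqrt\tau+|y|)$. Taking $y=0$ bounds $G+\ell'(m)$.

For $j=1$, \eqref{eq:ibp} reads $L=\E[yw]/v$. If $y'$ is an independent copy of $y$, then
\[
0\le\E[yw]=\tfrac12\E\big[(y-y')(w(y)-w(y'))\big]\le r\big(\sqrt{v/2}+v\big),
\]
which bounds $L$.

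Taking $g=-\ell'(m)$ in \eqref{eq:psi} gives $\psi\le-\ell(m)$ by convexity. Jensen's inequality under $\mathrm N(0,\tau)$ and (A1) give $\psi\ge-\ell(m)-r(\sqrt\tau+\tau/2)$.

(ii) By \eqref{eq:ibp}, $k_3=-\tau\E[y^2w]$ and $k_4=3v\tau\E[yw]-\tau\E[y^3w]$. The bound on $w$ gives $\E|y^jw|\le Cr\tau^{j/2}$ for $j\le3$, and the claim follows.

(iii) The functions $\chi'u-u'$, with $u$ smooth and compactly supported, are dense among the mean-zero functions in $L^2$. Indeed, a function orthogonal to all of them has zero distributional derivative. Integration by parts, with $\chi''$ understood as a measure, and the Poincar\'e inequality give
\[
\E(\chi'u-u')^2\ge\E u'^2+\tau^{-1}\E u^2\ge\tau^{-1}\big(2\Var u+(\E u)^2\big).
\]
Hence, for a polynomial $f$,
\begin{align*}
\Var f&=\sup_u\big\{2\E[f'u]-\E(\chi'u-u')^2\big\}\\
&\le\sup_u\big\{2\E f'\,\E u-\tau^{-1}(\E u)^2+2\Cov(f',u)-2\tau^{-1}\Var u\big\}\\
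&\le\tau(\E f')^2+\tfrac\tau2\Var f' .
\end{align*}
For $f=y^2+py$, this is $k_4+2v^2+2pk_3+p^2v\le\tau(p^2+2v)$.

(iv) The variable $x=y/\sqrt v$ is log-concave with mean zero and variance one, so its density is at most one \citep[Lemma 5.5]{Lovasz2007}. A monic quadratic $f$ satisfies $|f|\le1/64$ on a set of length at most $1/2$. Thus $\E f(x)^2\ge64^{-2}/2$. The minimum of $\E f(x)^2$ over monic quadratics equals $(k_4+2v^2-k_3^2/v)/v^2$.
\end{proof}

The last lemma is a standard form of Kolmogorov's chaining argument. We state it to make clear that the constant does not depend on the number of parameters.

\begin{lemma}\label{lem:chain}
Let $(\Gamma(x))_{x\in[0,1]^k}$ be a process with continuous paths, and let $p\ge2k$. Suppose that $\norm{\Gamma(0)}_p\le M$ and $\norm{\Gamma(x)-\Gamma(y)}_p\le M\max_i|x_i-y_i|$ for all $x,y$. Then $\norm{\sup_x|\Gamma(x)|}_p\le4M$.
\end{lemma}

\begin{proof}
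Let $\mathcal G_j=2^{-j}\{0,\dots,2^j-1\}^k$. For $x\in\mathcal G_j$, let $x^-\in\mathcal G_{j-1}$ be obtained by rounding each coordinate down. Bounding a maximum of $p$th powers by their sum gives
\[
\Big\lVert\max_{x\in\mathcal G_j}|\Gamma(x)-\Gamma(x^-)|\Big\rVert_p\le2^{jk/p}\,2^{-j}M\le2^{-j/2}M .
\]
Sum over $j\ge1$, add $\norm{\Gamma(0)}_p$, and use the continuity of the paths.
\end{proof}

\end{document}
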